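# A Shapley–Folkman theorem for river networks with applications to chance-constrained hydro scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far from convex the set of energy profiles of $n$ hydroplants on a scenario tree can be. The Shapley–Folkman theorem answers this question for independent plants, but not when one plant feeds the next. We assume that storage ranges and turbine capacities are at most one, that generation functions are 1-Lipschitz, and that some feasible policy keeps all reservoirs a fixed distance from their bounds. Every point of the convex hull can then be delivered by one nonanticipative policy, satisfying all water constraints exactly, with a shortfall of order $n^{3/4}+\sqrt{nJ}$ at every node. Here $J$ counts the links that end in a confluence, and logarithmic factors in $n$ and in the size of the tree are omitted. Both terms are optimal for this class up to those factors, the first already for one river and one scenario. The bound extends to a relaxation that convexifies each stretch of river separately. For nondecreasing Lipschitz revenues, it bounds the error of convexifying a chance-constrained scheduling problem, with no change in the risk level. For uncoupled reservoirs with free spillage, we also show that the model "affine head times concave flow function" is exactly convex after a change of variables.

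**Keywords** Shapley–Folkman theorem · Duality gap · Chance constraints · Hydro scheduling

**Mathematics Subject Classification** 90C15 · 90C26 · 49M27

## 1 Introduction

A large system made of small nonconvex parts is often almost convex. The precise statement is the Shapley–Folkman theorem [1], which explains the small duality gaps of separable problems [2] and the success of Lagrangian relaxation in thermal unit commitment [3]. The theorem requires the parts to be independent. Hydroplants on a river are not, because each one receives the releases of its upstream neighbors, in every period and every scenario.

Our starting point is the Branch-and-Cut algorithm of Lodi, Malaguti, Nannicini and Thomopulos [4] for nonlinear chance-constrained problems. Its cuts are valid whenever the projection of each scenario set on the master variables is closed and convex, even if the scenario set itself is not convex [4, Theorem 1]. The algorithm is applied in [4], as a heuristic, to a model with nonconvex generation functions. The market sees a hydro system only through its total output. We therefore ask whether the projection on the energy variables is convex, or nearly so, when the plants are hydraulically coupled.

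Consider $n$ reservoirs, each with a plant. Every reservoir releases into at most one other reservoir, and the *links* $j\to h$ form a forest. A *confluence* is a reservoir with at least two incoming links, and $J$ is the number of links that end in a confluence. Uncertainty is described by a scenario tree with $m$ nodes. The parent of node $t$ is $t^-$, and the parent of the root is the initial state $0$.

A *policy* specifies the storage $w_{th}$, the total release $r_{th}$ and the turbine flow $x_{th}$, subject to

$$w_{th}=w_{t^-h}+f_{th}+\sum_{j\to h}r_{tj}-r_{th},\tag{1}$$

$$q_{th}\le w_{th}\le Q_{th},\qquad \underline r_{th}\le r_{th}\le\bar r_{th},\qquad 0\le x_{th}\le\min\{r_{th},u_{th}\}.\tag{2}$$

The inflows $f_{th}$, the initial storages and all bounds are finite and nonnegative. Policies are nonanticipative because their variables are indexed by nodes. Plant $h$ produces $g_{th}(w_{th},x_{th})$, and the set of deliverable energy profiles is

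$$C=\Big\{e\in\mathbb R^m:\ \text{some policy has } e_t\le\sum_h g_{th}(w_{th},x_{th})\text{ for all }t\Big\}.$$

For $C'\supseteq C$, define

$$\operatorname{gap}(C')=\inf\{\Delta\ge0:\ e-\Delta\mathbf 1\in C\text{ for all }e\in C'\}.$$

This is the worst shortfall over all periods and scenarios, which is the measure that a joint chance constraint requires. We make three assumptions:

(A1) $Q_{th}-q_{th}\le1$ and $u_{th}\le1$ for all $t,h$;

(A2) each $g_{th}$ is 1-Lipschitz in the maximum norm on $[q_{th},Q_{th}]\times[0,u_{th}]$;

(A3) for some $\gamma>0$, there is a policy $(w^\circ,r^\circ,x^\circ)$ with $q_{th}+\gamma\le w^\circ_{th}\le Q_{th}-\gamma$ for all $t,h$.

For Lipschitz generation functions, (A1) and (A2) are a choice of units. They do not limit inflows or spillage, and they impose no concavity or monotonicity. Assumption (A3) holds, for example, when storage bounds are constant, the initial levels are interior, and the natural flows respect the release bounds. The trivial estimate is $\operatorname{gap}(\operatorname{conv}C)\le n$.

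Recent refinements of the Shapley–Folkman theorem [5–7] still concern sums of independent sets. To apply them here, one must treat (1) as coupling constraints. These outnumber the plants, so the classical bounds are empty. Sampling each plant independently violates the water balance. In hydro scheduling, head dependence has been approached by network methods [8], by split-horizon approximations [9], and by semidefinite relaxations, which can be inexact [10]. Price decomposition along a valley is studied in [11]. To our knowledge, no sublinear bound on the nonconvexity of a cascade has been published.

We make three contributions. First, under (A1)–(A3) we prove that

$$\operatorname{gap}(\operatorname{conv}C)=O\Big(\gamma^{-1/2}\log^{3/2}(2nm)\,\big(n^{3/4}+\sqrt{nJ}\big)\Big).$$

This is a special case of Theorem 1, which also allows the water balance to be relaxed on a chosen set of links. Second, Theorem 2 shows that $n^{3/4}+\sqrt{nJ}$ is the correct order for every $J$, for fixed $\gamma$ and up to the logarithms. A long river thus becomes convex relative to its size, but more slowly than independent plants do, and a number of confluence links proportional to $n$ can destroy the effect. Third, we bound the errors of convexified chance-constrained models and of Lagrangian decomposition. We also show that for uncoupled reservoirs with the head-dependent generation function of [4], under natural sign conditions, the gap is zero.

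The proof borrows two classical ideas. Replacing an average by a fine alternation of its components is known as lamination in the calculus of variations [12], and refining the alternation near a boundary is the branching construction of Kohn and Müller [13]. The use of random choices to prove Shapley–Folkman estimates goes back to Cassels [14]. The new step is a random lamination that respects the water constraints on an entire scenario tree, and makes distant plants choose independently.

Section 2 proves the upper bound, and Sect. 3 applies it to scheduling models. Section 4 gives the matching instances, and Sect. 5 concludes. Uncoupled reservoirs are treated in Appendix A.

## 2 Rounding algorithm for the convexified system

Let $\Gamma$ be a set of $c$ links that includes all $J$ links ending in a confluence. Deleting $\Gamma$ splits the network into directed paths, which we call *reaches*.

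Number the plants of a reach $1,\dots,\ell$ from upstream. A *local policy* consists of the variables of these plants and an inflow $r_{t0}\in[0,\sum_{j\to1}\bar r_{tj}]$. It must satisfy (1)–(2), with $r_{t0}$ in place of $\sum_{j\to1}r_{tj}$. In particular, $r_{t0}=0$ if the reach starts at a headwater.

In the convexified system, every reach chooses a finitely supported distribution on its local policies. The reaches must agree only in expectation:

$$\mathbb E\,r_{t0}=\sum_{j\to1}\mathbb E\,r_{tj}\qquad\text{for every reach and every node }t.\tag{3}$$

Let $C^\Gamma$ be the set of all $e$ with $e_t\le\sum_h\mathbb E\,g_{th}(w_{th},x_{th})$ for some such choice. This set is closed and convex, and $C\subseteq\operatorname{conv}C\subseteq C^\Gamma$.

### 2.1 Overview of the approach

We describe a local policy by its cumulative releases. For $h=0,\dots,\ell$, let $Y_{th}$ be the sum of $r_{\tau h}$ over the nodes $\tau$ on the path from the root to $t$, and let $Y_{0h}=0$. Then

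$$r_{th}=Y_{th}-Y_{t^-h},\qquad w_{th}=F_{th}+Y_{t,h-1}-Y_{th},\tag{4}$$

where $F_{th}$ is the initial storage plus the cumulative natural inflow. Conversely, any array $Y$ with $Y_{0h}=0$ satisfies the water balance of the reach through (4).

The basic operation merges two arrays:

$$Y_{th}=Y^0_{th}+\phi_h(\delta_{th}),\qquad\delta=Y^1-Y^0.\tag{5}$$

The choice $\phi_h(z)=\lambda z$ gives a convex combination, which is feasible but may generate little energy. We use instead a random staircase with slopes $0$ and $1$. Where the slope is $0$ the plant imitates $Y^0$, and where it is $1$ the plant imitates $Y^1$.

The staircase changes slowly along the reach, at a rate controlled by a parameter $\eta$, and it is independent at plants $b$ or more positions apart. It becomes linear at the ends where the reach was cut, so the hydrographs of adjacent reaches match exactly.

**Algorithm 1** Rounding Algorithm

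1. In each reach, use Carathéodory's theorem to keep at most $3m+1$ local policies. Preserve the mean inflow, outflow and total energy at every node.
2. Place these policies at the leaves of a binary *merge tree* of depth at most $\nu=\lceil\log_2(3m+1)\rceil$.
3. Going up the merge tree, combine two children by (5). At each vertex use an independent copy of the functions in Lemma 1, with $\lambda$ equal to the relative weight of child 1.
4. Put together the resulting storages and releases of all reaches. Mix them with $(w^\circ,r^\circ)$, giving the latter weight $\varepsilon=2\nu\eta/\gamma$.
5. Set the turbine flows as in the proof of Theorem 1.

### 2.2 Merging two policies

Fix an integer $b\ge1$ and a reach. Put $a=0$ if a link of $\Gamma$ enters the reach, and $a=-b$ otherwise. Put $a'=\ell$ if a link of $\Gamma$ leaves it, and $a'=\ell+b$ otherwise. We call $a$ and $a'$ the *walls*, and define

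$$b_h=\min\{b,\ h-a,\ a'-h\}.$$

**Lemma 1** *Let $\lambda\in(0,1)$ and $\eta>0$. There are random nondecreasing 1-Lipschitz functions $\phi_a,\dots,\phi_{a'}$ on $\mathbb R$, all vanishing at $0$, such that:*

(i) *$\phi_a(z)=\phi_{a'}(z)=\lambda z$, and $|\phi_h(z)-\phi_{h-1}(z)|\le2\eta$ for all $h,z$.*

(ii) *For $a<h<a'$ and each fixed $z$, the right derivative of $\phi_h$ at $z$ is $1$ with probability $\lambda$, and $0$ otherwise.*

(iii) *For $a<h<a'$ and each fixed $z$, the probability that $\phi_h$ is not affine on $[z-2,z+2]$ is at most $576/(\eta b_h)$.*

(iv) *The functions $\phi_h$ whose indices lie in one residue class modulo $b$ are mutually independent.*

*Proof* Choose a maximal set $\mathcal K$ of integers in $(a,a')$ such that $|i-j|\ge\min\{b_i,b_j\}/4$ for distinct $i,j\in\mathcal K$. By maximality, every integer $h\in(a,a')$ has some $j\in\mathcal K$ with $|h-j|<b_h/4$.

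For $j\in\mathcal K$, let $Z_j$ be a uniformly random translate of the lattice $(\eta b_j/4)\mathbb Z$, independently for different $j$. For $a<h<a'$ define

$$D_h(z)=\min_{j\in\mathcal K,\ p\in Z_j}\Big(\eta|h-j|+\max\{(1-\lambda)(z-p),\ \lambda(p-z)\}\Big).$$

Set $D_a=D_{a'}=0$ and $\phi_h(z)=\lambda z+D_h(z)-D_h(0)$. Between the walls, $D_h$ is continuous and piecewise linear with slopes $-\lambda$ and $1-\lambda$. Hence $\phi_h$ has slopes $0$ and $1$.

The sequence $b_h$ is 1-Lipschitz. Taking $j$ with $|h-j|<b_h/4$, and the point of $Z_j$ nearest to $z$, gives

$$0\le D_h(z)\le\frac{\eta b_h}4+\frac{\eta b_j}8<\frac{\eta b_h}2.\tag{6}$$

We have $|D_h-D_{h-1}|\le\eta$, by definition in the interior and by (6) next to a wall. This proves (i). By (6), only indices $j$ with $|h-j|<b_h/2\le b/2$ can attain the minimum, which proves (iv).

Translating all lattices by the same amount preserves their joint law, so $z\mapsto D_h(z)$ is a bounded stationary process. The law of its right derivative does not depend on $z$. The mean of this derivative is $\mathbb E[D_h(1)-D_h(0)]=0$, which proves (ii).

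The indices $j\in\mathcal K$ with $|h-j|<b_h/2$ have $b_j>b_h/2$. They are therefore more than $b_h/8$ apart, so there are at most nine of them. Each of their lattices has spacing greater than $\eta b_h/8$. Every local minimum of $D_h$ is a point of one of these lattices, and local minima and maxima alternate. Thus an interval of length $X$ contains at most $144X/(\eta b_h)+O(1)$ breakpoints. Letting $X\to\infty$ and using stationarity, the expected number in an interval of length $4$ is at most $576/(\eta b_h)$. This proves (iii). □

Let $h$ be a plant that is not at a wall. We say that the merge (5) *selects* child $i\in\{0,1\}$ at $(t,h)$ if $i$ is the right derivative of $\phi_h$ at $\delta_{th}$. The merge is *clean* at $(t,h)$ if $\phi_h$ is affine on $[\delta_{th}-2,\delta_{th}+2]$.

**Lemma 2** *Suppose that $Y^0$ and $Y^1$ have nonnegative releases, and that $|w^1_{th}-w^0_{th}|\le2$ for all $t,h$. The merged array has $Y_{0h}=0$, and:*

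(i) *$r_{th}$ lies between $r^0_{th}$ and $r^1_{th}$, and $w_{th}$ is within $2\eta$ of a point between $w^0_{th}$ and $w^1_{th}$.*

(ii) *If $h\in\{0,\ell\}$ is a wall, then $r_{th}=(1-\lambda)r^0_{th}+\lambda r^1_{th}$.*

(iii) *If the merge is clean at $(t,h)$ and selects $i$, then $|w_{th}-w^i_{th}|\le2\eta$ and $r_{th}\ge\min\{r^i_{th},1\}$.*

*Proof* The initial condition follows from $\phi_h(0)=0$. By (4) and Lemma 1(i),

$$r_{th}-r^0_{th}=\phi_h(\delta_{th})-\phi_h(\delta_{t^-h}),\qquad \delta_{th}-\delta_{t^-h}=r^1_{th}-r^0_{th},$$

$$\big|w_{th}-w^0_{th}-\phi_h(\delta_{t,h-1})+\phi_h(\delta_{th})\big|\le2\eta,\qquad \delta_{t,h-1}-\delta_{th}=w^1_{th}-w^0_{th}.$$

Since $\phi_h$ is nondecreasing and 1-Lipschitz, these relations give (i). Part (ii) holds because $\phi_h(z)=\lambda z$ at a wall.

For (iii), first let $i=0$, so that $\phi_h$ is constant within distance $2$ of $\delta_{th}$. The storage estimate follows from $|\delta_{t,h-1}-\delta_{th}|\le2$. If $r^1_{th}\ge r^0_{th}$, then $r_{th}\ge r^0_{th}$ by (i). Otherwise

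$$r_{th}\ge r^0_{th}-(r^0_{th}-r^1_{th}-2)_+=\min\{r^0_{th},\ r^1_{th}+2\}\ge\min\{r^0_{th},1\}.$$

For $i=1$, exchange the two children and replace $\phi_h(z)$ by $z+\phi_h(-z)$. □

### 2.3 Error of the rounding algorithm

**Theorem 1** *Assume (A1)–(A3), and let $\Gamma$ be a set of $c$ links containing every link that ends in a confluence. Then*

$$\operatorname{gap}(C^\Gamma)\le\Delta_\Gamma:=M\gamma^{-1/2}\log^{3/2}(2nm)\,\big(n^{3/4}+\sqrt{nc}\big),$$

*where $M$ is an absolute constant. In particular, the same bound with $c=J$ holds for $\operatorname{gap}(\operatorname{conv}C)$.*

*Proof* Fix distributions satisfying (3), and let $\bar e_t=\sum_h\mathbb E\,g_{th}$. Step 1 of Algorithm 1 changes neither (3) nor $\bar e$. Set

$$b=\lceil\sqrt n\rceil,\qquad A=\frac nb+2c(1+\ln n),\qquad \eta=\sqrt{\frac{\gamma A}n},\qquad \varepsilon=\frac{2\nu\eta}\gamma.$$

By (A1) and (A2), each $g_{th}$ varies by at most $1$, so any policy falls short of $\bar e$ by at most $n$. If $\varepsilon>1$, then $n<2\nu\sqrt{nA/\gamma}$ and the estimate (8) below already holds. We may therefore assume $\varepsilon\le1$.

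*Feasibility.* By induction with Lemma 2(i), every array in a merge tree satisfies the release bounds and violates the storage bounds by at most $2\nu\eta=\varepsilon\gamma$. Since $\gamma\le1/2$, the storages of two such arrays differ by at most $2$, so the lemma applies at each step.

By Lemma 2(ii), the array at the root has the mean inflow at a cut upstream end and the mean outflow at a cut downstream end. At a headwater its inflow is zero by Lemma 2(i). Hence (3) implies that the combined vectors $(w,r)$ satisfy (1) on the whole network. The mixture

$$(w',r')=(1-\varepsilon)(w,r)+\varepsilon(w^\circ,r^\circ)$$

satisfies (1) and the release bounds. It also satisfies the storage bounds, because the margin $\varepsilon\gamma$ absorbs the violation.

Consider a node $t$ and a plant $h$ that is not at a wall. Descend the merge tree from its root, always moving to the child selected at $(t,h)$, and let $I=I(t,h)$ be the leaf reached. Call $(t,h)$ *good* if every merge on this path is clean at $(t,h)$. In that case, repeated use of Lemma 2(iii) gives

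$$|w_{th}-w^I_{th}|\le\varepsilon\gamma,\qquad r_{th}\ge\min\{r^I_{th},1\}\ge x^I_{th}.$$

Set $x'_{th}=(1-\varepsilon)x^I_{th}$ at good pairs, and $x'_{th}=0$ at all other pairs. Then $(w',r',x')$ is a policy, for every outcome of the random choices.

*Expected output.* For $h$ not at a wall, define

$$X_{th}=g_{th}(w^I_{th},x^I_{th})-\mathbf 1[(t,h)\text{ is not good}].$$

At a good pair, both arguments of $g_{th}$ differ from those of the leaf by at most $2\varepsilon$. At any other pair, $g_{th}$ changes by at most $1$. In both cases,

$$g_{th}(w'_{th},x'_{th})\ge X_{th}-2\varepsilon.\tag{7}$$

At a vertex of the merge tree, $\delta_{th}$ is determined by the random choices strictly below that vertex. Conditionally on those choices, Lemma 1(ii) shows that each child is selected with its relative weight. The selection is therefore independent of everything below it. Induction on the depth shows that $I(t,h)$ has exactly the distribution of the leaf weights. The same induction, with Lemma 1(iii), shows that $(t,h)$ fails to be good with probability at most $576\nu/(\eta b_h)$.

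There are at most $2c$ cut ends of reaches, and each contributes at most one harmonic sum to $\sum_h1/b_h$. Hence $\sum_h1/b_h\le A$, where the sum runs over the plants not at a wall. At most $c$ plants are at a wall, and each loses at most $1$.

*Concentration.* Fix $t$. By (5), $X_{th}$ depends only on the functions with index $h$ in the merge tree of its reach. Divide the plants into $b$ classes by their position modulo $b$ within their reach. By Lemma 1(iv), the variables $X_{th}$ in each class are independent. Each lies in an interval of length $2$.

Hölder's inequality across the classes and Hoeffding's lemma within them give, as in [15],

$$\mathbb E\exp\Big(\theta\sum_h(\mathbb EX_{th}-X_{th})\Big)\le\exp(\theta^2bn/2).$$

Thus $\sum_hX_{th}$ falls more than $\sqrt{2bn\ln(2m)}$ below its mean with probability at most $1/(2m)$.

With probability at least $1/2$, this happens at no node. By (7), the shortfall from $\bar e_t$ is then, for every $t$, at most

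$$c+2\varepsilon n+\frac{576\nu A}\eta+\sqrt{2bn\ln(2m)}=c+580\,\nu\sqrt{\frac{nA}\gamma}+\sqrt{2bn\ln(2m)}.\tag{8}$$

Finally, $c\le\sqrt{nc}$ and $\sqrt{nA}\le n^{3/4}+\sqrt{2nc(1+\ln n)}$, so (8) is at most $\Delta_\Gamma$. □

### 2.4 Comparison with independent plants

Without links, sampling each plant independently gives a gap of $O(\sqrt{n\log(2m)})$. On a river, (8) balances three costs. Ignoring logarithms, they are $\eta n$ for the storage used to vary the staircase, $n/(\eta b)$ for switching between policies, and $\sqrt{nb}$ for random fluctuations. Their sum is smallest at order $n^{3/4}$. Section 4 shows that no other rounding method avoids this trade-off.

Independent plants need no margin. For a cascade, (A3) cannot simply be dropped.

**Example 1** Let a reservoir holding one unit of water feed $n-1$ plants in series that have no storage. Take two periods, no inflow, $u=1$ and $g(w,x)=x^2/2$. The profiles $(n/2,0)$ and $(0,n/2)$ belong to $C$. All plants have the same release, which is at most $1/2$ in one of the two periods. The output in that period is at most $n/8$, so $\operatorname{gap}(\operatorname{conv}C)\ge n/8$. □

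## 3 Chance-constrained hydro scheduling

### 3.1 Optimization model

A scenario is a random path $S$ from the root to a leaf, with at most $T$ nodes. Let $d_t$ be the demand at node $t$ and $P_t(e_t)$ the revenue. We assume that each $P_t:\mathbb R\to\mathbb R$ is nondecreasing and $\Lambda$-Lipschitz.

This covers a price-making producer who may curtail output. If $\pi_t$ is a nonincreasing price function with values in $[0,\Lambda]$, including a step function, one can take

$$P_t(e)=\sup\{\pi_t(e')e':\ 0\le e'\le\max(e,0)\}.$$

As in [4], we maximize a quantile of the profit:

$$\psi(C,d)=\sup\Big\{\psi:\ e\in C,\ \ \Pr\Big(\sum_{t\in S}P_t(e_t)\ge\psi\ \text{ and }\ e_t\ge d_t\ \ \forall t\in S\Big)\ge1-\alpha\Big\}.\tag{CCP}$$

Unlike [4], we enforce the water constraints in all scenarios.

**Corollary 1** *Under the assumptions of Theorem 1, with nondecreasing $\Lambda$-Lipschitz revenues and $0\le\alpha<1$,*

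$$\psi(C,d)\le\psi(C^\Gamma,d)\le\psi(C,d-\Delta_\Gamma\mathbf 1)+T\Lambda\Delta_\Gamma.$$

*Proof* The first inequality follows from $C\subseteq C^\Gamma$. For the second, let $(e,\psi)$ be feasible with $e\in C^\Gamma$. The proof of Theorem 1 gives $e-\Delta_\Gamma\mathbf 1\in C$. In every scenario satisfied by $(e,\psi)$, this profile meets the reduced demands and earns at least $\psi-T\Lambda\Delta_\Gamma$. □

The satisfied scenarios are preserved, so the risk level does not increase. If the revenues are also concave, the convexified scenario sets are closed and convex, and the projection cuts of [4, Theorem 1] are valid for them. Linear optimization over one convexified reach is a nonconvex problem on that reach alone.

### 3.2 Decomposition by prices

Now consider maximizing the expected revenue $\sum_t\Pr(t\in S)P_t(e_t)$ over $C$. Restrict $e$ to a box containing all attainable outputs. Assign energy prices to the constraints $e_t\le\sum_hg_{th}$, and water prices to the constraints $r_{t0}=\sum_{j\to1}r_{tj}$. The Lagrangian then separates into one market problem and one problem for each reach.

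**Corollary 2** *Under the assumptions of Theorem 1, with concave nondecreasing $\Lambda$-Lipschitz revenues, the duality gap of this decomposition is at most $T\Lambda\Delta_\Gamma$.*

*Proof* The Lagrangian is affine in the vector of inflows, outflows and energies of each reach. Its maximum is unchanged if the compact set of these vectors is replaced by its convex hull. By the minimax theorem, the dual bound equals the maximum expected revenue over $C^\Gamma$. Now apply Theorem 1, and use $\sum_t\Pr(t\in S)\le T$. □

For one river divided into reaches of $\ell$ plants, with $\gamma$ and $\Lambda$ fixed, the gap per plant and period is of order $n^{-1/4}+\ell^{-1/2}$, up to logarithms. This holds although about $mn/\ell$ constraints are dualized and there are only $n/\ell$ reaches.

## 4 Worst-case instances

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $n$ and all $0\le J\le n$, there is an instance with at most $n$ reservoirs, at most $J$ links ending in a confluence, and $m=n^{O(1)}$, that satisfies (A1)–(A3) with $\gamma=1/5$ and has*

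$$\operatorname{gap}(\operatorname{conv}C)\ge c_0\big(n^{3/4}+\sqrt{nJ}\big).$$

*The bound $c_0n^{3/4}$ is attained with one river and one scenario.*

The rest of this section is the proof. Adding a constant to a generation function does not change the gap, so we allow negative values. "Unrestricted" releases have lower bound zero and a redundant upper bound.

### 4.1 Construction

Let $K$ be a large power of two. All storage bounds are $[0,1]$, and $u=1$. A *river* consists of $K$ *supply* reservoirs followed by *working* plants numbered $h=1,2,\dots$. The working plants are grouped into *blocks* of $K^2$ consecutive plants, with $s$ blocks in total. We use two networks, each with a family of *test vectors* indexed by the working plants.

- **Network I** is one river with $s=K^2$ blocks. Its test vectors are the rows of the Sylvester–Hadamard matrix of order $s$, extended to be constant on blocks.
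- **Network II** has an even number $s$ of rivers, with one block each, flowing into a common reservoir. The rivers are split into two equal groups. The test vectors are the indicators of the two groups.

In Sects. 4.1–4.3, $n$ is the number of reservoirs of the network at hand.

In an initial set-up period, every reservoir receives one unit of water and releases are unrestricted. Any storage vector can thus be reached. There follow $T\ge n^2$ *working periods*, with $T=O(n^2)$, grouped into *windows* of $4K$ periods. Put $\sigma_t=+1$ in odd windows and $\sigma_t=-1$ in even windows.

In a working period, the first reservoir of each river receives $1/4$, and there is no other inflow. The last supply reservoir and the working plants may release at most $1/2$. Other releases are unrestricted. For working plants define

$$\chi_{th}=(-1)^h(2w_{th}-1),\qquad \rho_{th}=\sigma_t(4r_{th}-1).$$

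Both quantities lie in $[-1,1]$. In a working period, a working plant generates

$$g_{th}=-\tfrac18\big[(1-|\chi_{th}|)+(1+\sigma_t\chi_{th}-4x_{th})_+\big].$$

After each working period we insert two *test periods* for every test vector $v$. All inflows and releases are zero in these periods. Working plant $h$ generates $v_h\chi_{th}/2$ in one of them and $-v_h\chi_{th}/2$ in the other.

In Network II we also attach *drain leaves* to each working period, one for every pair of rivers from different groups. A drain leaf has no inflow. Releases are unrestricted in those two rivers and zero in the other rivers. The common reservoir must release exactly $K^2+K+1$.

All generation functions not specified above are zero. Assumptions (A1) and (A2) hold, and $m=n^{O(1)}$. For (A3), keep every storage at $3/4$. In a drain leaf, lower equally the $2(K^2+K)+1$ reservoirs involved, which leaves each of them above $1/5$.

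Each river has two *pure schedules*, indexed by $\kappa=\pm1$. In these, $\chi\equiv\rho\equiv\kappa$, the working plants have $x=r$, and the last supply reservoir releases as much as the working plants. The supply starts full if $\kappa=1$ and empty if $\kappa=-1$. It is emptied or filled exactly once per window.

In Network I, take the two pure schedules. In Network II, give opposite signs to the two groups, in both possible ways, and keep the common reservoir full. Two rivers of opposite signs always hold $K^2+K$ units together, so the drain leaves are feasible.

In either network, the two policies have zero output in working periods and opposite outputs in test periods. Hence $0\in\operatorname{conv}C$.

### 4.2 Policies with a small shortfall

Let $\epsilon>0$ be a small absolute constant, let $K\ge1/\epsilon$, and put $\Delta=\epsilon sK\ge s$. Suppose that some policy has output at least $-\Delta$ at every node.

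From now on, $t$ counts working periods, and sums and norms run over working plants. The constants in $O(\cdot)$ do not depend on $\epsilon$. Put

$$\xi_{th}=1+\sigma_t\chi_{th}-4r_{th}=\sigma_t(\chi_{th}-\rho_{th}).$$

Since $x\le r$, for every $t$ and every test vector $v$ we have

$$\sum_h(1-|\chi_{th}|)\le8\Delta,\qquad\sum_h(\xi_{th})_+\le8\Delta,\qquad|\langle v,\chi_t\rangle|\le2\Delta.\tag{9}$$

**Claim** *If $\epsilon$ is small enough, one window contains periods $t_1,t_2$ with $t_2-t_1\ge3K$ and the following property. Let $\bar\rho$ be the average of $\rho_t$ over $t_1<t\le t_2$. All but $s/100$ blocks $B$ have a sign $\kappa_B$ such that:*

(a) *$|\bar\rho_h-\kappa_B|\le0.01$ for all $h\in B$;*

(b) *the average of $\chi_{t_2}$ on $B$ is within $0.01$ of $\kappa_B$;*

(c) *the block holds at most $K^2/2+K/1000$ units of water at time $t_2$.*

*Proof of the claim* We first show that $\rho$ is close to $\chi$ on average. A working plant releases at most $T/4+n$ units over all working periods. The all-one vector is a test vector or a sum of two, so $|\sum_h\chi_{th}|\le4\Delta$. Therefore $\sum_{t,h}\xi_{th}\ge-4n^2-4T\Delta$, and (9) gives

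$$\sum_t\|\chi_t-\rho_t\|_1=2\sum_{t,h}(\xi_{th})_+-\sum_{t,h}\xi_{th}\le24T\Delta.$$

Choose a window in which $\|\chi_t-\rho_t\|_1$ averages at most $24\Delta$, and let $\sigma$ be its sign. Choose $t_1$ among its periods $2,\dots,K/4+1$, and $t_2$ among its last $K/4$ periods, with $\|\chi_{t_i}-\rho_{t_i}\|_1\le384\Delta$. Then $t_2-t_1\ge3K$.

Next, $\chi$ changes slowly in time. A working storage changes by at most $1/2$ per period, so $|\chi_{th}-\chi_{t-1,h}|\le1$. Any $y,y'\in[-1,1]$ with $|y-y'|\le1$ satisfy $|y-y'|\le(1-|y|)+(1-|y'|)$. By (9), $\|\chi_t-\chi_{t-1}\|_1\le16\Delta$ for $t\ge2$. It follows that

$$\|\bar\rho-\chi_{t_2}\|_1=O(K\Delta).\tag{10}$$

For consecutive working plants of one river, the water balance reads

$$\rho_{t,h-1}-\rho_{th}=2\sigma_t(-1)^h(\chi_{th}-\chi_{t-1,h}).\tag{11}$$

Thus the total variation of $\rho_t$ along the rivers is at most $32\Delta$ for $t\ge2$. By the choice of $t_1$ and $t_2$, the total variations of $\chi_{t_1}$ and $\chi_{t_2}$ are $O(\Delta)$.

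For a block $B$, let $V_B$ be $2$ plus the total variations of $\chi_{t_1}$ and $\chi_{t_2}$ within $B$. Let

$$E_B=\sum_{h\in B}\big(|\bar\rho_h-\chi_{t_2h}|+1-|\chi_{t_2h}|\big).$$

We have $\sum_BV_B=O(\epsilon sK)$ and, by (9) and (10), $\sum_BE_B=O(\epsilon sK^2)$. For small $\epsilon$, all but $s/100$ blocks therefore satisfy $V_B\le K/1000$ and $E_B\le K^2/1000$. Fix such a block.

Pairing consecutive terms shows that a sum of $(-1)^h\chi_{th}$ over an interval is bounded in absolute value by one plus the total variation of $\chi_t$ on that interval. Since $w_{th}=(1+(-1)^h\chi_{th})/2$, this proves (c).

Now average (11) over $t_1<t\le t_2$ and sum over an interval of $B$. The right side telescopes in time, and the same pairing gives

$$\max_B\bar\rho-\min_B\bar\rho\le\frac{2V_B}{t_2-t_1}\le0.001.$$

The bound on $E_B$ provides a plant $h\in B$ with $|\bar\rho_h|\ge0.999$. Let $\kappa_B$ be the sign of $\bar\rho_h$. Then $|\bar\rho-\kappa_B|\le0.002$ on $B$, which proves (a). Using $E_B$ once more proves (b). □

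### 4.3 Completion of the proof

Call the blocks described in the claim *regular*, and let $\mu\in\mathbb R^s$ list the block averages of $\chi_{t_2}$.

*Network I.* By (b), $\|\mu\|_2\ge\sqrt s/2=K/2$. By Parseval's identity, some row of the Hadamard matrix has inner product at least $\|\mu\|_2$ with $\mu$ in absolute value. The corresponding test vector satisfies

$$|\langle v,\chi_{t_2}\rangle|\ge K^3/2=sK/2>2\Delta.$$

This contradicts (9).

*Network II.* Each group contains a regular block with $\kappa_B=\sigma$. Otherwise, by (b), its test vector would satisfy $|\langle v,\chi_{t_2}\rangle|\ge0.4sK^2>2\Delta$.

Take one such river from each group. By (a), its first working plant releases at least $1.99/4$ per period on average between $t_1$ and $t_2$, while the river receives $1/4$. The supply reservoirs and that plant together lose at least $0.74K$ units. Hence the supply holds at most $0.26K+1$ at time $t_2$. By (c), the two rivers and the common reservoir then hold at most

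$$K^2+0.522K+3<K^2+K+1.$$

The drain leaf of this pair at $t_2$ is infeasible, which is a contradiction.

In both networks, therefore, $\operatorname{gap}(\operatorname{conv}C)\ge\epsilon sK$ for all powers of two $K\ge K_0$, where $K_0$ is an absolute constant that we take to be a power of two.

### 4.4 Choice of the parameters

Let $n$ and $J$ be as in Theorem 2. If $J\le\sqrt n$, use Network I with the largest $K$ such that $K^4+K\le n$. It has one scenario and no confluence, and $sK=K^3=\Omega(n^{3/4})$.

If $J>\sqrt n$, use Network II. Let $s$ be the largest even integer not exceeding $\min\{J,n/(3K_0^2)\}$, and take the largest $K$ with $s(K^2+K)+1\le n$. Then $K\ge K_0$, exactly $s$ links end in a confluence, and $sK=\Omega(\sqrt{ns})=\Omega(\sqrt{nJ})$.

In each case we have matched the larger of the two terms, and Theorem 2 follows. □

## 5 Conclusions

The Shapley–Folkman effect survives hydraulic coupling. Under (A1)–(A3) with a fixed margin $\gamma\le1/5$, the worst-case nonconvexity of the set of energy profiles has order $n^{3/4}+\sqrt{nJ}$, up to logarithmic factors in $n$ and $m$. The upper bound holds at all nodes of the scenario tree simultaneously, so it applies to joint chance constraints and to price-making revenues.

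These results are asymptotic, and our constants give no useful estimate for a system of ten plants. The instances of Sect. 4 use general Lipschitz generation functions and release bounds that vary between nodes. We do not know whether the rate improves for cascades whose generation is an affine head times a concave function of the flow.

## A Exact convexity for uncoupled reservoirs

The reservoirs in [4] have no links, and spillage is free. Their nonconvex generation function [4, Eq. (23)] has the form

$$g_{th}(w,x)=(w+\beta_h)\,\varphi_{th}(x).\tag{12}$$

Appendix A of [4] examines the projection of the generation constraint on the flow variables. The next result concerns the energies, which determine the profit. It does not need (A1)–(A3). Substituting squares is a known device for quadratic problems with a suitable sign pattern [16], and stored energy has been used as a state variable to convexify battery and capacitor models [17].

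**Proposition 1** *Suppose that there are no links and that releases are unrestricted. Let generation be given by (12), where $q_{th}+\beta_h>0$, $w_{0h}+\beta_h>0$, and $\varphi_{th}$ is concave on $[0,u_{th}]$ with $\varphi_{th}(0)\ge0$. In the variables*

$$E_{th}=(w_{th}+\beta_h)^2,\qquad p_{th}=(w_{th}+\beta_h)x_{th},$$

*the policies form a convex set and every generation function is concave. In particular, $C$ is convex.*

*Proof* Drop the index $h$ and write $H_t=\sqrt{E_t}$. Eliminating the release from (1)–(2) leaves the storage bounds, $0\le x_t\le u_t$, and $x_t+H_t\le H_{t^-}+f_t$. The storage bounds are interval constraints on $E_t$. After multiplication by $H_t>0$, the other constraints become

$$0\le p_t\le u_t\sqrt{E_t},\qquad p_t+E_t\le\sqrt{E_{t^-}E_t}+f_t\sqrt{E_t}.$$

The right sides are concave because $u_t,f_t\ge0$. Hence the feasible set is convex.

The generation equals $H_t\varphi_t(p_t/H_t)$. This is the perspective of $\varphi_t$, so it is concave in $(H_t,p_t)$. It is also nondecreasing in $H_t$, since for $H'\ge H$ concavity gives

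$$H'\varphi_t(p/H')\ge H\varphi_t(p/H)+(H'-H)\varphi_t(0).$$

Its composition with the concave function $H_t=\sqrt{E_t}$ is therefore concave in $(E_t,p_t)$. Thus $C$ is a projection of a convex set. □
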